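# Entropy versus Capacity: The Cost of Deterministic Guarantees for Robust Policy Evaluation on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial search tree can bound the robust value of a policy with certainty, whereas sampling methods bound it with high probability. We determine the exponential cost of both guarantees and of every confidence level between them. The setting is a fixed policy on a history tree of depth $H\to\infty$, with unknown rewards in $[0,1]$ and accuracy between $e^{-o(H)}$ and $o(H)$. Transition rows lie in a known compact convex set $\mathcal P$ over a fixed number of successors.

Under rectangular uncertainty, a deterministic guarantee takes $e^{hH+o(H)}$ reward queries in the worst case, where $h$ is the largest entropy in $\mathcal P$. A bounded-error guarantee takes $e^{CH+o(H)}$, where $C$ is the Shannon capacity of $\mathcal P$. For failure probability $\exp(-e^{yH})$, we give a formula for the exponent that interpolates between the two. The upper bounds rest on a new estimator that attains the capacity exponent for every reward function. Rectangularity is essential: if $\mathcal P$ is not a single point, some convex non-rectangular sets with rows in $\mathcal P$ force the exponent $h$ even at bounded error.

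## 1 Introduction

Robust Markov decision processes (RMDPs) evaluate a policy under the worst of a set of transition models. An online method sees only part of the lookahead tree, so it must account for the outcomes it has not explored. Massas and Indelman (2026) do so by bounding the probability that an admissible model leaves the sampled tree. Their bounds hold with certainty, cover non-rectangular sets for a fixed policy, and underlie the planner CAR-MCTS. They prove convergence as the tree fills, but give no rate.

This leaves two questions. How small can the tree be for any method that offers certainty? How much is saved by allowing a small probability of error?

Without model uncertainty, rollouts estimate the value in polynomial time, while a deterministic bound must cover the typical trajectories. With model uncertainty, the adversary can steer toward exponentially rare outcomes, and it steers according to the unknown values. It is then unclear whether randomization helps at all.

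**Contributions.** For a fixed policy and a fixed, known row set $\mathcal P$, we determine the worst-case exponent in the horizon.

- Under rectangular uncertainty, the bounded-error exponent is the Shannon capacity $C$ of $\mathcal P$. The matching algorithm is our main technical contribution (Theorem 1).
- We find the exponent at every confidence level, up to the value $h$ for deterministic guarantees (Theorem 2). Certainty costs an exponential factor unless $\mathcal P$ is the whole simplex.
- The certificate of Massas and Indelman attains $h$ on a suitably chosen tree. Nominal sampling can need a strictly larger exponent (Proposition 1).
- In the worst case over non-rectangular sets, their certificate has the optimal exponent even among methods that may fail with probability $1/3$ (Theorem 3).

## 2 Related Work

Rectangular RMDPs are due to Iyengar (2005) and Nilim and El Ghaoui (2005). Deterministic bounds from partial trees were developed for nominal planning by Buşoniu and Munos (2012) and Barenboim and Indelman (2023). Shazman et al. (2025) extend sparse sampling (Kearns et al., 2002) to RMDPs with a fail state, with a per-level width that grows with the horizon and the precision. Dam et al. (2026) prove finite-sample guarantees for robust MCTS.

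Robust evaluation is also a nested expectation problem. Multilevel estimators achieve nearly optimal dependence on the accuracy at fixed depth (Syed and Wang, 2023; Şen et al., 2026), but do not identify the optimal growth with depth. These estimators and sparse sampling allow infinitely many successors. We assume finitely many, with known rows, and obtain the exact exponent.

Several of our ingredients are classical:

- Maximum entropy is the covering exponent of an arbitrarily varying source, and capacity is a KL radius (Csiszár and Körner, 2011). Our deterministic endpoint adapts the first fact.
- Related sample-size exponents appear in channel resolvability (Han and Verdú, 1993) and importance sampling (Chatterjee and Diaconis, 2018). There the target distribution is given, whereas ours is the unknown worst-case model.
- The algorithm uses the exponential transform of KL-regularized control (Todorov, 2006), linearization along sampled paths (Grill et al., 2019), multilevel sampling (Giles, 2008), smoothing by noise (Abernethy et al., 2014), and the Bernoulli estimator of Huber (2013).
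- Theorem 3 uses a bounded-independence argument from property testing (Ben-Sasson et al., 2005).

## 3 Preliminaries

Fix a policy and suppose every transition has $B\ge2$ outcomes. Histories are strings $v\in[B]^t$ with $0\le t\le H$. The children of $v$ are $vi$, and its height is $k(v)=H-|v|$. For a function $f$ on nodes, $f(v\cdot)$ is the vector of its values at the children. Each non-leaf node has an unknown reward $r(v)\in[0,1]$.

The admissible rows form a known compact convex set $\mathcal P\subseteq\Delta([B])$, which contains a nominal row $p$ of full support. A *model* assigns a row $q_v\in\mathcal P$ to each non-leaf node, and $\mu(v)$ denotes the probability that it reaches $v$. For a known set $\mathcal U$ of models, the robust value is
$$V=\inf_{\mathcal U}\sum_{|v|<H}\mu(v)r(v).$$
In the *rectangular* case $\mathcal U$ contains all models. Then $V=V(\varnothing)$, where $V(v)=0$ at the leaves and
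$$V(v)=r(v)+\min_{q\in\mathcal P}q\cdot V(v\cdot).$$

**Query complexity.** A query names a node and returns its reward. An $(\varepsilon,\delta)$-*evaluator* is a randomized adaptive algorithm that, for every $r$, returns $V$ to within $\varepsilon$ with probability at least $1-\delta$. A deterministic guarantee means $\delta=0$; the search itself may be random. Let $N_H(\varepsilon,\delta)$ be the optimal worst-case expected number of queries in the rectangular case.

Only queries are counted. A nominal simulator that can restart at visited nodes reaches a given node with at most $H/\min_i p_i$ expected samples, which does not affect the exponent. Our lower bounds concern the RMDP whose states are the nodes of the tree. They need not apply to methods that merge histories in a small state space.

**Projected certificates.** For a subtree $T$, let $\widehat V_T$ be the robust value with the sum restricted to $T$. For rewards in $[0,1]$, Theorem 1 of Massas and Indelman (2026) reads
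$$0\le V-\widehat V_T\le \operatorname{width}(T):=\sup_{\mathcal U}\sum_{v\notin T,\ |v|<H}\mu(v).\tag{1}$$

## 4 Entropy and Capacity of an Uncertainty Set

Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy. For $\lambda\in[0,1]$, define
$$C_\lambda=\min_{w\in\Delta([B])}\max_{q\in\mathcal P}\Big[\sum_i q_i\log\frac1{w_i}-\lambda\operatorname{Ent}(q)\Big].$$
Minimizers have full support because $p$ does, and $C_\lambda$ is nonincreasing in $\lambda$. Put
$$C=C_1=\min_w\max_{q\in\mathcal P}\mathrm{KL}(q\|w),\qquad h=\max_{q\in\mathcal P}\operatorname{Ent}(q),$$
$$\mathcal E(y)=\min_{\lambda\in[0,1]}(\lambda y+C_\lambda),\qquad \mathcal E(\infty)=h.$$
For a probability measure $\nu$ on $\mathcal P$, let $w_\nu=\mathbb E_\nu q$ and $I(\nu)=\operatorname{Ent}(w_\nu)-\mathbb E_\nu\operatorname{Ent}(q)$.

**Lemma 1 (Variational forms).** *We have $C_0=h$, $C=\max_\nu I(\nu)$, and*
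$$\mathcal E(y)=\max_\nu\min\{I(\nu)+y,\ \operatorname{Ent}(w_\nu)\}.$$

See Appendix A.5. Thus $C$ is the capacity of the channel whose input is the adversary's row and whose output is the next state.

## 5 Optimal Guarantees

### 5.1 Rectangular Uncertainty

**Theorem 1 (Evaluation at capacity).** *For every $\eta>0$ there is $K=K(\mathcal P,\eta)$ such that, for all $H$ and $\varepsilon\in(0,1]$,*
$$N_H(\varepsilon,1/4)\le K\varepsilon^{-K}e^{(C+\eta)H}.$$

Section 6 gives the algorithm, and Appendix A.1 gives the proof.

**Theorem 2 (The exponent at every confidence level).** *Fix $\mathcal P$. Suppose that $e^{-o(H)}\le\varepsilon_H=o(H)$, that $\delta_H\le1/3$, and that $H^{-1}\log\log(1/\delta_H)\to y\in[0,\infty]$, where $\delta_H=0$ corresponds to $y=\infty$. Then*
$$\lim_{H\to\infty}\frac1H\log N_H(\varepsilon_H,\delta_H)=\mathcal E(y).$$

The proof is in Appendix A.3. For the upper bound, Theorem 1 proposes a value function, and a random audit checks its Bellman residuals. For the lower bound, we hide low rewards where a random adversary can reach them.

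**Corollary 1 (The price of certainty).** *For $\varepsilon_H$ as in Theorem 2,*
$$N_H(\varepsilon_H,0)=e^{hH+o(H)},\qquad N_H(\varepsilon_H,1/3)=e^{CH+o(H)}.$$
*Moreover, $C<h$ unless $\mathcal P$ is the whole simplex.*

See Appendix A.5. Since $\mathcal E(y)\le C+y$, even a failure probability of $\exp(-e^{yH})$ is exponentially cheaper than certainty when $y<h-C$.

**Choice of the tree.** Let $h_p=\max_{q\in\mathcal P}\sum_iq_i\log(1/p_i)$, which is at least $h$.

**Proposition 1 (Optimal and nominal trees).** *Fix $\eta>0$.*

1. *There is $K=K(\mathcal P,\eta)$ such that, for all $H$ and $\varepsilon\in(0,1]$, some tree with at most $K(H/\varepsilon)^Ke^{(h+\eta)H}$ nodes has width at most $\varepsilon$ for every $\mathcal U$.*
2. *In the rectangular case, if $\eta<h_p$, the union of at most $e^{(h_p-\eta)H}$ independent nominal rollouts has width $\Omega(H)$ with probability $1-o(1)$.*

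The proof is in Appendix A.6.

### 5.2 Non-Rectangular Uncertainty

By Proposition 1, the certificate (1) evaluates every $\mathcal U$ with exponent $h$. In this generality, randomization cannot lower the exponent.

**Theorem 3 (No gain from randomization).** *Suppose $\mathcal P$ has more than one point, and let $\varepsilon_H=o(H)$. For every $\eta>0$ and all large $H$, there is a convex set $\mathcal U_H$ of models for which every $(\varepsilon_H,1/3)$-evaluator makes at least $e^{(h-\eta)H}$ expected queries on some reward function. The models in $\mathcal U_H$ differ at only one time step.*

The proof is in Appendix A.7. Restricting the adversary can therefore make evaluation exponentially harder.

## 6 Algorithm

We work with costs $g=1-r$. The function $J(v)=k(v)-V(v)$ satisfies
$$J(v)=g(v)+\max_{q\in\mathcal P}q\cdot J(v\cdot).$$

**Parameters.** Fix $\eta\in(0,1/2]$ and a small constant $\gamma>0$, chosen in Appendix A.1. Set
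$$\theta=1-\gamma,\qquad \alpha=\frac{C+7\eta}{\gamma},\qquad \ell=\log\frac{\eta}{2\gamma},\qquad \beta=1-\frac\ell\alpha,$$
$$m=\Big\lceil32\eta^{-2}\Big(B+\log\frac{2(B+1)}{\gamma^2}\Big)\Big\rceil,\qquad m_d=8^dm.$$
The *temperature* in round $j\in\mathbb Z$ at height $k$ is $\tau_j(k)=\eta^{-1}\theta^{-k}\beta^j$. Let $n$ be the least positive integer with $\alpha\tau_n(H)\le\varepsilon/2$. Put $W_0(v)=\alpha\big(\tau_0(k(v))-\tau_0(0)\big)$.

**Regularized backup.** Let $w$ attain $C$, and define
$$\Phi_\tau(x)=\max_{q\in\mathcal P}\big\{q\cdot x+\tau\big(C+\eta-\mathrm{KL}(q\|w)\big)\big\}.$$
For $\tau>0$, let $q_\tau(x)$ be the unique maximizer.

**Algorithm 1.** Return $H-\mathrm{Est}_n(\varnothing)$. Every call below uses fresh randomness, and $\psi$ is the digamma function.

$\mathrm{Est}_j(v)$:

1. For each $d=1,\dots,n$, call $\mathrm{Coin}_{j-d}(v)$ until it has returned 1 exactly $m_d$ times. Draw an independent $\mathrm{Exp}(1)$ variable for each call, and let $T_d$ be their sum.
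2. Return $W_0(v)+\sum_{d=1}^n\tau_{j-d}(k(v))\,\big(\psi(m_d)-\log T_d\big)$.

$\mathrm{Coin}_j(v)$, with $\tau=\tau_j(k(v))$:

1. If $j<0$ or $v$ is a leaf, return 1. Otherwise, return 1 with probability $\gamma$ and continue with probability $\theta$.
2. Query $r(v)$. Call $\mathrm{Est}_j$ at $v$ and at its children to obtain $\widehat W$. Set $\hat s=\big(\widehat W(v)-g(v)-\Phi_\tau(\widehat W(v\cdot))\big)/\tau$.
3. Return 0 with probability $1-\exp(-(\hat s-2\eta)_+)$.
4. Call $\mathrm{Est}_j$ again at the children to obtain a vector $x$. Draw $i\sim q_\tau(x)$ and return $\mathrm{Coin}_j(vi)$.

**Why capacity appears.** Define the deterministic quantities
$$Z_j(v)=\Pr[\mathrm{Coin}_j(v)=1],\qquad W_{j+1}(v)=W_j(v)+\tau_j(k(v))\log Z_j(v).$$
We will show that the $W_j$ are decreasing upper bounds on $J$. Each level of regularization adds about $C$ temperature units to the error bound. Each round removes $\ell$ units and multiplies the cost by $e^{(1+o(1))\ell}$ as $\gamma\to0$. The total cost is therefore about $e^{CH}$.

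This balance leaves no room to estimate $W_j$ very precisely. The exponential clocks make that unnecessary. They give the estimation error a fixed law, so the error acts as an exact smoothing of the backup and does not accumulate across rounds.

## 7 Results for Standard Uncertainty Sets

The table gives the growth factor per step for two total-variation balls of radius $0.1$. The entries are calculated from the formulas above; the capacities are those of a Z-channel and a binary symmetric channel.

| Nominal row | Certificate from nominal rollouts (lower bound $e^{h_p}$) | Best deterministic guarantee ($e^h$) | Best bounded-error guarantee ($e^C$) |
|---|---|---|---|
| $(0.95,\,0.05)$ | 1.637 | 1.526 | 1.060 |
| $(0.5,\,0.5)$ | 2 | 2 | 1.020 |

In the second row, $\mathcal E(y)=\min\{C+y,\log2\}$.

Taking $w=p$ gives $C\le\rho$ for the ball $\mathrm{KL}(q\|p)\le\rho$, and $C\le4\rho^2/\min_ip_i$ for a total-variation ball of radius $\rho$. Thus the bounded-error exponent vanishes with the radius, while the deterministic exponent stays at least $\operatorname{Ent}(p)$.

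## 8 Conclusion

For a fixed policy on a history tree, projected certificates have the best exponent available to a deterministic guarantee, provided the tree is chosen well. Allowing error lowers the exponent from entropy to capacity under rectangular uncertainty, and need not lower it otherwise.

The results are asymptotic in $H$ for fixed $\mathcal P$. The constant $K$ in Theorem 1 is large, and we do not claim that Algorithm 1 is practical. The lower bound of Theorem 2 also applies to selecting a root action (Appendix A.3). We do not determine the exponent of optimal planning, where both players choose at every step.

## Appendix A. Mathematical Analysis and Proofs

### A.1 Proof of Theorem 1 (Evaluation at capacity)

**Definitions and lemmas used in the proof.** Put $G=\eta/\gamma$ and $R=64(2B+1)m/(\eta\gamma)$. Choose $\gamma\le1/2$ so small that
$$\ell\ge1,\qquad \beta\ge\tfrac12,\qquad 2\gamma^2\le\eta(1-\beta),\qquad \log R\le(1+\eta)\theta\ell.\tag{2}$$
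This is possible because $1-\beta=\gamma\ell/(C+7\eta)$ and $m=O(\log(1/\gamma))$. The choice depends only on $\mathcal P$ and $\eta$.

**Lemma 2 (Exact noise).** *There is a mean-zero random variable $\xi$, whose law does not depend on $r$, $v$ or $j$, such that $\mathrm{Est}_j(v)$ has the law of $W_j(v)+\tau_j(k(v))\xi$ for $0\le j\le n$. If $\Xi$ consists of $B$ independent copies of $\xi$, then*
$$\Pr[|\xi|>\eta/2]\le\frac{\gamma^2}{B+1},\qquad \mathbb E\|\Xi\|_\infty\le\eta.$$

Define the smoothed backup and its mean row by
$$\Psi_\tau(x)=\mathbb E\,\Phi_\tau(x+\theta\tau\Xi),\qquad \bar q_\tau(x)=\mathbb E\,q_\tau(x+\theta\tau\Xi).$$
By convexity, $\bar q_\tau(x)\in\mathcal P$.

**Lemma 3 (Smoothed backup).** *For $x,D\in\mathbb R^B$, $\tau>0$ and $\bar q=\bar q_\tau(x)$:*

- (a) $\max_{q\in\mathcal P}q\cdot x\le\Phi_\tau(x)\le\Psi_\tau(x)\le\Phi_\tau(x)+\eta\tau$.
- (b) $\Psi_\tau(x)\le\bar q\cdot x+(C+2\eta)\tau$.
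- (c) $\Psi_\tau(x+\tau D)\le\Psi_\tau(x)+\tau\log\sum_i\bar q_ie^{D_i}$.
- (d) $\Psi_{\beta\tau}(x)\le\Psi_\tau(x)-\eta(1-\beta)\tau$.

**Proof of Theorem 1.** With $\tau=\tau_j(k(v))$, define the *slack* at non-leaf nodes and the *headroom* at all nodes by
$$s_j(v)=\frac{W_j(v)-g(v)-\Psi_\tau(W_j(v\cdot))}{\tau},\qquad F_j(v)=\alpha-\frac{W_j(v)-J(v)}{\tau}.$$
We prove by induction on $j\le n$ that both are nonnegative everywhere. Since $W_j=J=0$ at the leaves, Lemma 3(a) and induction on height then give
$$J(v)\le W_j(v)\le J(v)+\alpha\tau_j(k(v)).\tag{3}$$

*Base case.* We have $F_0\ge0$ because $J\ge0$. Also, $W_0(v)-W_0(vi)=\alpha\gamma\tau=(C+7\eta)\tau$ and $g(v)\le1\le\eta\tau$. Lemma 3(b) gives $s_0(v)\ge4\eta$.

*Induction step.* Assume both inequalities in round $j<n$. At a non-leaf node $v$, write $s,F,Z$ for the round-$j$ quantities, and $F_i,Z_i$ for those at $vi$. Let $\bar q=\bar q_\tau(W_j(v\cdot))$. The children have temperature $\theta\tau$.

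**Step 1: the law of the coin.** Let $\kappa$ be the probability of passing line 3, given that line 2 is reached. Line 4 uses independent estimates, so by Lemma 2 it selects $i$ with probability exactly $\bar q_i$. Hence
$$Z=\gamma+\theta\kappa\sum_i\bar q_iZ_i.\tag{4}$$
With probability at least $1-\gamma^2$, all $B+1$ noise variables in line 2 have magnitude at most $\eta/2$. Since $\Phi_\tau$ is 1-Lipschitz in the sup norm, Lemma 3(a) then gives $s-\eta\le\hat s\le s+2\eta$. Using $s\ge0$, we obtain
$$(1-\gamma^2)e^{-s}\le\kappa\le e^{-(s-3\eta)_+}+\gamma^2.\tag{5}$$

**Step 2: drift of the headroom.** As $\bar q\in\mathcal P$, we have $J(v)\ge g(v)+\bar q\cdot J(v\cdot)$. Together with Lemma 3(b), this gives
$$\alpha-F\le s+C+2\eta+\theta\sum_i\bar q_i(\alpha-F_i).$$
Since $\gamma\alpha=C+7\eta$,
$$\theta\sum_i\bar q_iF_i\le F+s-5\eta.\tag{6}$$

**Step 3: the headroom stays nonnegative.** We show by induction on height that
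$$GZ\le F+2.\tag{7}$$
At a leaf, $Z=1$ and $F=\alpha\ge G$. At any other node, put $x=(s-3\eta)_+$. By (4), (5), (6) and $Z_i\le1$,
$$GZ\le(\gamma+\gamma^2)G+e^{-x}\Big(\theta\sum_i\bar q_iF_i+2\Big)\le2\eta+e^{-x}(F+2-2\eta+x).$$
For $a\ge1$ and $x\ge0$ we have $e^{-x}(a+x)\le a$. Taking $a=F+2-2\eta$ proves (7).

It follows that $Z\le2e^F/G=e^{F-\ell}$. Therefore
$$W_{j+1}(v)-J(v)=\tau(\alpha-F+\log Z)\le\tau(\alpha-\ell)=\alpha\beta\tau,$$
which says that $F_{j+1}(v)\ge0$.

**Step 4: the slack stays nonnegative.** Concavity gives $Z_i^\theta\le\gamma+\theta Z_i$. By (4), (5) and $s\ge0$,
$$e^{-s}\sum_i\bar q_iZ_i^\theta\le\gamma+\theta e^{-s}\sum_i\bar q_iZ_i\le\frac Z{1-\gamma^2}\le Ze^{2\gamma^2}.$$
Apply Lemma 3(c) with $D_i=\theta\log Z_i$:
$$g(v)+\Psi_\tau(W_{j+1}(v\cdot))\le W_j(v)-\tau s+\tau\log\sum_i\bar q_iZ_i^\theta\le W_{j+1}(v)+2\gamma^2\tau.$$
By Lemma 3(d) and (2), lowering the temperature to $\beta\tau$ removes the last term. Thus $s_{j+1}(v)\ge0$, which completes the induction.

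*Accuracy.* By (3) and Lemma 2, with probability at least $3/4$ the output has error at most $(\alpha+\eta/2)\tau_n(H)\le\varepsilon$.

*Cost.* Let $a_j(k)$ and $b_j(k)$ be the largest expected query counts of $\mathrm{Coin}_j$ and $\mathrm{Est}_j$ at heights at most $k$. Every coin succeeds with probability at least $\gamma$. By Wald's identity,
$$b_j(k)\le\frac m\gamma\sum_{d=1}^j8^da_{j-d}(k),\qquad a_j(k)\le1+(2B+1)b_j(k)+a_j(k-1),$$
with $a_j(0)=0$.

We claim that $a_j(k)\le X:=(4/\eta)R^j(1+\eta)^k$, by induction on $j$ and then on $k$. Since $\sum_{d\ge1}(8/R)^d\le16/R$, the first recursion gives $(2B+1)b_j(k)\le\eta X/4$. The second then gives
$$a_j(k)\le\frac{\eta X}4+\frac{\eta X}4+\frac X{1+\eta}\le X.$$
In particular, $b_n(H)\le R^n(1+\eta)^H$.

Since $\beta\le e^{-\ell/\alpha}$ and $\log(1/\theta)\le\gamma/\theta$,
$$n\le1+\frac\alpha\ell\Big(\frac{\gamma H}\theta+\log\frac{2\alpha}{\eta\varepsilon}\Big).$$
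With (2), this yields
$$b_n(H)\le R\Big(\frac{2\alpha}{\eta\varepsilon}\Big)^{2\alpha}\exp\Big(\big[(1+\eta)(C+7\eta)+\eta\big]H\Big).$$
Rescaling $\eta$ proves the theorem. ∎

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Thinning a unit-rate Poisson process with probability $Z$ gives a Poisson process of rate $Z$. Hence $T_d=X_d/Z_{j-d}(v)$, where the $X_d\sim\mathrm{Gamma}(m_d,1)$ are independent. This is the observation of Huber (2013). Since $Z_i=1$ for $i<0$, the stated representation holds with
$$\xi=\sum_{d=1}^n\beta^{-d}\xi_d,\qquad \xi_d=\psi(m_d)-\log X_d.$$

Each $\xi_d$ has mean zero and variance $\psi'(m_d)$, and $\psi'(x)\le2/x$ for $x\ge1$. For $|u|\le m_d/2$, Taylor's theorem gives
$$\log\mathbb Ee^{u\xi_d}=u\psi(m_d)+\log\Gamma(m_d-u)-\log\Gamma(m_d)\le2u^2/m_d.$$
As $\beta\ge1/2$ and $m_d=8^dm$, we get $\mathbb E\xi^2\le2/m$, and $\log\mathbb Ee^{u\xi}\le2u^2/m$ for $|u|\le m$. Therefore
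$$\Pr[|\xi|>\eta/2]\le2e^{-m\eta^2/32},\qquad \mathbb E\|\Xi\|_\infty\le\sqrt{2B/m}.$$
The choice of $m$ gives both bounds. ∎

**Lemma 3.** (a) The three inequalities follow, in order, from $\mathrm{KL}(q\|w)\le C$, from Jensen's inequality, and from the Lipschitz property of $\Phi_\tau$.

(b) With $\hat q=q_\tau(x+\theta\tau\Xi)$, we have
$$\Phi_\tau(x+\theta\tau\Xi)\le\hat q\cdot x+\tau\|\Xi\|_\infty+(C+\eta)\tau.$$
Take expectations.

(c) Let $f$ be the objective defining $\Phi_\tau(x)$, and let $q^\circ=q_\tau(x)$. This maximizer has full support, since otherwise $f$ would have derivative $+\infty$ in the direction of $p$. For $q\in\mathcal P$, first-order optimality gives
$$f(q)=f(q^\circ)+\nabla f(q^\circ)\cdot(q-q^\circ)-\tau\mathrm{KL}(q\|q^\circ)\le\Phi_\tau(x)-\tau\mathrm{KL}(q\|q^\circ).$$
Also, $q\cdot D-\mathrm{KL}(q\|q^\circ)\le\log\sum_iq^\circ_ie^{D_i}$. Hence
$$\Phi_\tau(x+\tau D)\le\Phi_\tau(x)+\tau\log\sum_iq^\circ_ie^{D_i}.$$
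Apply this at $x+\theta\tau\Xi$, take expectations, and use concavity of the logarithm.

(d) The function
$$\tau\mapsto\Psi_\tau(x)-\eta\tau=\mathbb E\max_{q\in\mathcal P}\big\{q\cdot x+\tau\big(\theta\,q\cdot\Xi+C-\mathrm{KL}(q\|w)\big)\big\}$$
is convex on $[0,\infty)$. Substituting a fixed maximizer of $q\cdot x$ shows that it is never below its value at $0$. It is therefore nondecreasing. ∎

### A.3 Proof of Theorem 2 (The exponent at every confidence level)

**Definitions and lemmas used in the proof.** For a row $w$ and a node $v=i_1\dots i_t$, write $w(v)=w_{i_1}\cdots w_{i_t}$.

**Lemma 4 (Typical nodes).** *Let $w$ attain $C_\lambda$, and let $\eta>0$. There is $u=u(\mathcal P,\lambda,\eta)>0$ with the following property. For $\zeta\in(0,1]$, put*
$$\omega(v)=(2H/\zeta)^{1/u}e^{(C_\lambda+\eta)|v|}w(v).$$
*For every model, the non-leaf nodes with $\mu(v)>0$ and $\mu(v)^\lambda>\omega(v)$ have total mass at most $\zeta/2$.*

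**Upper bound.** We may assume $\varepsilon\le1$. Fix $\lambda$ and $\eta$, and set $\zeta=\varepsilon/(4H)$ and $M=(2/\zeta)\log(2/\delta)$. For $\lambda=0$, read $M^\lambda=1$, including when $\delta=0$.

Define a random table $\widetilde V$, equal to zero at the leaves. At any other node, take the median of $O(H)$ runs of Theorem 1 on its subtree with accuracy $\zeta$, and clip it to $[0,H]$. By a union bound, all entries are $\zeta$-accurate with probability at least $1/2$. An entry is computed only when needed and is then stored.

Define the residual
$$e(v)=\widetilde V(v)-r(v)-\min_{q\in\mathcal P}q\cdot\widetilde V(v\cdot),$$
and call $v$ *faulty* if $|e(v)|>2\zeta$. Audit each non-leaf node independently with probability $\min\{1,M^\lambda\omega(v)\}$. If no audited node is faulty, return $\widetilde V(\varnothing)$. Otherwise restart with a new table. An accurate table has no faulty node, so the expected number of attempts is at most two.

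*Correctness.* Fix a table with $|\widetilde V(\varnothing)-V|>\varepsilon$. If $\widetilde V(\varnothing)>V$, take the model whose rows minimize $q\cdot V(v\cdot)$. Otherwise, take the one whose rows minimize $q\cdot\widetilde V(v\cdot)$. In either case, unrolling the Bellman equation gives
$$\sum_{|v|<H}\mu(v)|e(v)|>\varepsilon.$$
Nodes that are not faulty contribute at most $2\zeta H=\varepsilon/2$, and $|e(v)|\le2H$ everywhere. So the faulty nodes have mass more than $\zeta$.

By Lemma 4, the faulty nodes with $\mu(v)>0$ and $\mu(v)^\lambda\le\omega(v)$ have mass at least $\zeta/2$. Each is audited with probability at least
$$\min\{1,(M\mu(v))^\lambda\}\ge\min\{1,M\mu(v)\}.$$
All of them are missed with probability at most $e^{-M\zeta/2}=\delta/2$. Summing over attempts bounds the error probability by $\delta$. If $\lambda=0$, each is audited with certainty, so the output is never wrong.

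*Cost.* At depth $t$, the expected number of audited nodes is at most $M^\lambda(2H/\zeta)^{1/u}e^{(C_\lambda+\eta)t}$. Each costs at most $\operatorname{poly}(H/\varepsilon)\,e^{(C+\eta)(H-t)}$ expected queries. Since $C\le C_\lambda$,
$$N_H(\varepsilon,\delta)\le\operatorname{poly}(H/\varepsilon)\,\big(\log(2/\delta)\big)^\lambda e^{(C_\lambda+\eta)H},$$
where the polynomial depends only on $\mathcal P,\lambda,\eta$. Choose $\lambda$ attaining $\mathcal E(y)$, with $\lambda=0$ if $y=\infty$. Let $H\to\infty$ and then $\eta\to0$.

**Lower bound.** At a constant-factor cost, a median of repetitions lets us replace $\delta$ by $\min\{\delta,1/25\}$. Let $N$ be the evaluator's worst-case expected cost. Fix $\nu$ and $\eta\in(0,1)$, and write $w=w_\nu$, $I=I(\nu)$, $S=\operatorname{Ent}(w)$ and $t=\lfloor(1-\eta)H\rfloor$.

Draw the rows $q_v\sim\nu$ independently, so that $\mathbb E\mu(v)=w(v)$. Define
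$$D=\big\{v\in[B]^t:\ 0<w(v)\le e^{-t(S-\eta)},\ \ \mu(v)\ge e^{t(I-\eta)}w(v)\big\}.$$
Along a path drawn from this random model, the pairs (row, outcome) are i.i.d. They satisfy $\mathbb E\log(q_i/w_i)=I$ and $\mathbb E\log(1/w_i)=S$. The law of large numbers gives $\mathbb E\mu(D)\to1$.

Form $D'$ by keeping each element of $D$ independently with probability $1/2$. Let $r'$ be $0$ on $D'$ and its descendants, and $1$ elsewhere. The robust value of $r'$ is at most $H-(H-t)\mu(D')$, while that of $r\equiv1$ is $H$.

Run the evaluator on $r\equiv1$. Let $Q$ be the set of depth-$t$ nodes whose subtrees it queries. This set is independent of the rows, and $\mathbb E|Q|\le N$. By Markov's inequality, $\Pr[v\in D]\le e^{-t(I-\eta)}$. Hence
$$\mathbb E|Q\cap D|\le L:=Ne^{-t(I-\eta)},\qquad \mathbb E\mu(Q\cap D)\le Ne^{-t(S-\eta)}.$$

Suppose that $N\le e^{t(S-\eta)}/40$ and $H$ is large. Then $\mathbb E\mu(D\setminus Q)\ge19/20$. With probability at least $\frac23-\frac1{10}-\frac1{10}>\frac25$, the following all hold:

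- the output is at least $H-\varepsilon$;
- $|Q\cap D|\le10L$;
- $\mu(D\setminus Q)\ge1/2$.

Condition on such rows and such a run. The set $D'$ avoids $Q$ with probability at least $2^{-10L}$. Independently, by symmetry, $\mu(D'\setminus Q)\ge1/4$ with probability at least $1/2$.

When both events occur, the run on $r'$ is identical. Its output is wrong, because $(H-t)/4>2\varepsilon$. Thus $\delta\ge2^{-10L}/5$. This is impossible if $\delta=0$, and otherwise gives $L\ge\log(1/\delta)/14$. In all cases,
$$N\ge\tfrac1{40}\min\big\{e^{t(I-\eta)}\log(1/\delta),\ e^{t(S-\eta)}\big\}.$$
Let $H\to\infty$ and then $\eta\to0$. Maximizing over $\nu$ and applying Lemma 1 completes the proof. ∎

**Root actions.** Offer a choice between entering the tree and receiving the known return $H-(H-t)/8$. Replace the event "the output is at least $H-\varepsilon$" by "the tree is chosen". The same argument then bounds the cost of selecting an $\varepsilon$-optimal action.

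### A.4 Proof of Lemma 4

For $q\in\mathcal P$ and $i\sim q$, let $X=\lambda\log q_i-\log w_i$. Put $b=\log(1/\min_iw_i)$. Then $X\le b$, $\mathbb EX\le C_\lambda$ and $\mathbb EX^2\le2B+2b^2$.

For $u\in(0,1]$ we have $e^{uX}\le1+uX+u^2X^2e^b$. So a sufficiently small $u$ gives $\mathbb Ee^{uX}\le e^{u(C_\lambda+\eta)}$ for all $q\in\mathcal P$. Conditioning successively along a path $v_t\sim\mu$ yields
$$\mathbb E\big(\mu(v_t)^\lambda/w(v_t)\big)^u\le e^{u(C_\lambda+\eta)t}.$$
By Markov's inequality, the exceptional mass at each depth is at most $\zeta/(2H)$. Sum over the $H$ depths. ∎

### A.5 Proofs of Lemma 1 and Corollary 1

**Lemma 1.** We use Sion's theorem (1958): infimum and supremum commute for a continuous convex–concave function on convex sets, one of which is compact. The probability measures on $\mathcal P$ form a weakly compact convex set. Apply the theorem to
$$(w,\nu)\mapsto\mathbb E_\nu\Big[\sum_iq_i\log(1/w_i)-\lambda\operatorname{Ent}(q)\Big],$$
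with $w$ in the open simplex. This gives
$$C_\lambda=\max_\nu\big[\operatorname{Ent}(w_\nu)-\lambda\,\mathbb E_\nu\operatorname{Ent}(q)\big],$$
and hence the formulas for $C_0$ and $C$.

After adding $\lambda y$, the bracket equals $\lambda(I(\nu)+y)+(1-\lambda)\operatorname{Ent}(w_\nu)$. This is affine in $\lambda$ and concave in $\nu$, so a second application gives the formula for finite $y$. The case $y=\infty$ is immediate. ∎

**Corollary 1.** We have $\mathcal E(0)=C$ and $\mathcal E(\infty)=h$, so Theorem 2 gives both exponents.

Suppose $C=h$, and let $\nu$ attain $C$. Then $\operatorname{Ent}(w_\nu)=h$ and $\mathbb E_\nu\operatorname{Ent}(q)=0$, so $\nu$ is supported on point masses. The entropy maximizer $w_\nu$ has full support, as in the proof of Lemma 3(c). Hence $\mathcal P$ contains every point mass and is the whole simplex. ∎

### A.6 Proof of Proposition 1 (Optimal and nominal trees)

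1. Apply Lemma 4 with $\lambda=0$ and $\zeta=\varepsilon$. Let $T$ consist of the non-leaf nodes with $\omega(v)\ge1$ and their ancestors. Its width is at most $\varepsilon/2$, and
$$|T|\le H\sum_{|v|<H}\omega(v)\le H^2(2H/\varepsilon)^{1/u}e^{(h+\eta)H}.$$

2. Let $q$ attain $h_p$, and use $q$ at every node. Choose $\eta'\in(0,1)$ with $(1-\eta')(h_p-\eta')>h_p-\eta$, and put $t=\lceil(1-\eta')H\rceil$. A node $v$ lies in the tree of $N$ rollouts with probability at most $Np(v)$. Hence
$$\mathbb E\,\mu(T\cap[B]^t)\le\mu\{v\in[B]^t:p(v)>e^{-t(h_p-\eta')}\}+Ne^{-t(h_p-\eta')}.$$
The first term tends to zero by the law of large numbers, and the second by the choice of $\eta'$. Thus the width is at least $(H-t)/2$ with probability $1-o(1)$. ∎

### A.7 Proof of Theorem 3 (No gain from randomization)

Take $0<\eta<\min\{1,h\}$, $t=\lfloor(1-\eta)H\rfloor$ and $M=e^{t(h-\eta)}$. Let $q^*$ maximize entropy over $\mathcal P$, and put
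$$X=\{v\in[B]^t:q^*(v)\le1/M\}.$$
For large $H$, the law of large numbers gives $\sum_{v\in X}q^*(v)\ge1/2$.

Choose distinct $q^+,q^-\in\mathcal P$, with midpoint $q^0$. Centering and halving the sign vector of $q^+-q^-$ gives $z\in[-1,1]^B$ with $q^0\cdot z=0$ and $a:=q^+\cdot z>0$.

**The uncertainty set.** Let $k=\lfloor M/H^2\rfloor$. There is a $k$-wise independent distribution of uniform signs on $\{\pm1\}^X$ whose support $\mathcal C$ has size at most $(2|X|)^k$. To construct it, embed $X$ in a field of characteristic two and size less than $2|X|$. Evaluate a uniformly random polynomial of degree less than $k$, and keep one bit of each value.

For $\sigma\in\operatorname{conv}\mathcal C$, use the row $q^0+\sigma_v(q^+-q^0)$ at each $v\in X$, and $q^*$ elsewhere. These models form a convex set $\mathcal U_H$, and they differ only at depth $t$.

**The rewards.** For $f\in\{\pm1\}^X$ and $v\in X$, give $vi$ and its descendants the reward $(1-f_vz_i)/2$. All other rewards are $1/2$. The robust value is
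$$\frac H2-\frac{a(H-t-1)}2\,\max_{\sigma\in\mathcal C}\sum_{v\in X}q^*(v)\sigma_vf_v.$$
If $f\in\mathcal C$, the maximum is at least $1/2$.

Now let $f$ be uniform. Since $\sum_{v\in X}q^*(v)^2\le1/M$, Hoeffding's inequality and a union bound show that the maximum exceeds $1/4$ with probability at most
$$(2B^t)^ke^{-M/32}=o(1).$$
Outside this event, the values in the two cases differ by at least $a(H-t-1)/8>2\varepsilon_H$. An evaluator therefore distinguishes the $k$-wise independent distribution from the uniform one with advantage at least $1/3-o(1)$.

**Indistinguishability.** Each query reveals at most one coordinate of $f$. The first $k$ adaptive queries and their answers thus have the same law under both distributions. An evaluator with expected cost $N$ exceeds $k$ queries with probability at most $N/k$, so its advantage is at most $2N/k$. Hence $N\ge k/7$ for large $H$. Rescaling $\eta$ proves the theorem. ∎
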